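\documentclass[10pt]{article}
\usepackage[left=0.9in,right=0.9in,top=1in,bottom=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem*{com}{Comment}

\newcommand{\RR}{\mathbb R}
\newcommand{\UU}{\mathbb U}
\newcommand{\OO}{\mathbb O}
\newcommand{\Rem}{\mathcal R}
\newcommand{\CC}{\mathcal C_{\bar u}}
\newcommand{\ub}{{\bar u}}
\newcommand{\fb}{{\bar f}}
\newcommand{\delv}{\partial_v}
\newcommand{\delx}{\partial_x}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\eps}{\varepsilon}

\title{\bfseries A short proof of the optimality conditions\\
for a Vlasov--Poisson plasma controlled by field coils}
\author{Claude}
\date{Autonomous unpublished manuscript}

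\begin{document}
\maketitle

\begin{abstract}
Knopf and Weber studied how to steer a Vlasov--Poisson plasma towards a prescribed final
distribution by the box-constrained currents in finitely many coils. For compactly supported
$C^2$ data and positive regularization parameters, they proved that the cost grows quadratically
near a stationary control at which its second derivative is positive in all nonzero critical
directions. We give a simpler proof of this theorem. The only result on the Vlasov--Poisson system
that we quote is the global existence theorem, with its uniform bounds, which is needed to pose the
problem. The proof rests on an exact formula for the increment of the cost, whose remainder is a
weakly continuous quadratic form. It uses no second derivatives of the state, no solution theory for
the linearized state equation, and no derivative of the costate with respect to the control. The same
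calculation gives existence of a minimizer, the first-order conditions, and uniqueness when the final
time is small compared with the regularization parameters.

\medskip\noindent
\textit{Keywords:} Vlasov--Poisson equation, optimal control, second-order sufficient conditions,
duality.

\medskip\noindent
MSC Classification: 49K20, 49J20, 35Q83.
\end{abstract}

\section{Introduction}

A collisionless plasma in an external magnetic field $B=B(t,x)$ can be modeled by the
Vlasov--Poisson system
\begin{equation}\label{VP}
\partial_t f+v\cdot\delx f+(E_f+v\times B)\cdot\delv f=0,\qquad f|_{t=0}=\mathring f .
\end{equation}
The unknown $f=f(t,x,v)\ge0$ is the density of particles at the point $z=(x,v)\in\RR^6$, and
\begin{equation}\label{EF}
E_f(t,x)=\iint\kappa(x-y)\,f(t,y,w)\dd w\dd y,\qquad \kappa(x):=\frac{x}{|x|^3},
\end{equation}
is the electric field they generate. For $B=0$, global classical solutions were obtained by
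K.~Pfaffelmoser \cite{pfaffelmoser} and by P.-L.~Lions and B.~Perthame \cite{lions-perthame}; see also
J.~Schaeffer \cite{schaeffer}. P.~Knopf \cite{knopf} extended this theory to magnetic fields that are
square integrable in time.

P.~Knopf and J.~Weber \cite{KW} consider the field $B(u)=\sum_i u_i(t)m_i(x)$ of $N$ fixed coils.
They minimize
\begin{equation}\label{J}
J(u)=\frac12\|f_u(T)-f_d\|_{L^2(\RR^6)}^2+\sum_{i=1}^N\frac{\lambda_i}{2}\|u_i\|_{L^2([0,T])}^2
\end{equation}
subject to $a_i\le u_i\le b_i$, where $f_u$ solves \eqref{VP} with $B=B(u)$. Their analysis
culminates in a sufficient condition of second order \cite[Thm.~4.12]{KW}. If all $\lambda_i$ are
positive, $\ub$ is stationary, and $J''(\ub)[h,h]>0$ for every nonzero critical direction $h$, then
$J$ grows quadratically on the admissible controls near $\ub$. To prove this they differentiate both
the state and the costate with respect to the control, and show that these derivatives, and then
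$J''$, are H\"older continuous. These steps depend on the estimates for second derivatives of $f_u$
and on the $H^1$ theory of linearized Vlasov equations in \cite{knopf}.

We prove the same theorem (Theorem~\ref{MAIN}) without these steps. Since $\|f_u(t)\|_{L^2}$ is
conserved, the tracking term in \eqref{J} is affine in the state. Since \eqref{VP} is quadratic in the
pair $(f,u)$, one integration by parts then gives an exact formula
\[
J(\ub+h)-J(\ub)=J'(\ub)[h]+\sum_{i=1}^N\frac{\lambda_i}2\|h_i\|_{L^2}^2+\Rem(f_{\ub+h}-f_\ub,\,h).
\]
Here $\Rem$ is an explicit quadratic form that involves only the costate and state at $\ub$ and
does not differentiate its arguments. It is continuous under weak convergence, so weak convergence of
the difference quotients of the state is all that we need. That convergence follows from the same
integration by parts with a different final datum.

The proof of Theorem~\ref{MAIN} consists of Section~\ref{SEC3}, Section~\ref{SEC:NC} and
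Section~\ref{SEC:SSC}. From \cite{knopf} it takes only the existence theorem for \eqref{VP}
(Proposition~\ref{WP}), and it uses no result proved in \cite{KW}. The Lipschitz dependence of the
state and the existence of the costate are known from \cite{knopf}, but we give short proofs. In
Sections~\ref{SEC:EX} and~\ref{SEC:UN} we also recover the existence and uniqueness theorems of
\cite{KW}. We do not reprove the auxiliary results of \cite{KW} on strong differentiability of the
state and costate and on H\"older continuity, which the argument no longer needs.

Several of the ideas have precedents. Expanding the cost exactly by means of one fixed costate is
the method of A.~Ahmad Ali, K.~Deckelnick and M.~Hinze \cite{ADH} for global optimality in semilinear
elliptic problems. Closest to our argument is the treatment of the obstacle problem by C.~Christof
and G.~Wachsmuth \cite[Sect.~3]{CW}. Following Mignot, and Kunisch and D.~Wachsmuth, they combine such
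an expansion with directional derivatives of the state. Exact increment formulas in mean-field
control appear in the work of N.~Pogodaev and M.~Staritsyn \cite{PS}, and using a conserved norm to
make a tracking term affine is familiar from quantum control. Our concluding argument by
contradiction is, like the one in \cite{KW}, that of E.~Casas, J.\,C.~de los Reyes and F.~Tr\"oltzsch
\cite{CRT}. For first-order conditions and numerical methods in a related confinement problem, see
G.~Albi, G.~Dimarco, F.~Ferrarese and L.~Pareschi \cite{ADFP}.

\section{Notation and preliminaries}

Throughout, we fix $T>0$, $\beta>3$, functions $\mathring f,f_d\in C^2_c(\RR^6)$ with
$\mathring f\ge0$, and fields
\[
m_1,\dots,m_N\in W^{2,\beta}(\RR^3;\RR^3)\subset C^1_b(\RR^3;\RR^3).
\]
The subscript $b$ means that the function and the indicated derivatives are bounded. The further
assumptions $\operatorname{div}m_i=0$ and $\|f_d\|_{L^p}=\|\mathring f\|_{L^p}$ of \cite{KW} are not
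needed.

The Hilbert space $H:=L^2([0,T];\RR^N)$ has inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. We
also write
\[
\|h\|_1:=\int_0^T|h(t)|\dd t\le\sqrt T\,\|h\|.
\]

The following existence theorem is due to Knopf \cite[Sect.~3.4 and Rem.~4]{knopf}. It is recalled in
\cite[Prop.~2.2]{KW}, where it serves to define the cost functional.

\begin{prop}\label{WP}
Let $K>0$ and $\|B\|_{L^2(0,T;W^{2,\beta})}\le K$. Then \eqref{VP} has a unique strong solution $f$.
It satisfies the equation almost everywhere, conserves the $L^2$-norm, and belongs to
\[
W^{1,2}\big(0,T;C_b(\RR^6)\big)\cap C\big([0,T];C^1_b(\RR^6)\big).
\]
Its norm in this space is at most $C_0$, and $\operatorname{supp}f(t)\subset\{|z|<R\}$ for all
$t\in[0,T]$, where $C_0$ and $R$ depend only on $\mathring f$, $T$, $K$ and $\beta$.
\end{prop}

\section{Admissible controls and increments of the state}\label{SEC3}

\begin{defn}
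Let $a,b\in H$ satisfy $a_i\le0\le b_i$ almost everywhere. The \textbf{admissible controls} are the
elements of
\[
\UU:=\{u\in H\mid a_i\le u_i\le b_i\text{ a.e.},\ i=1,\dots,N\}.
\]
For $u\in H$ let $B(u)(t,x):=\sum_iu_i(t)m_i(x)$. The solution $f_u$ of \eqref{VP} with $B=B(u)$ is
the \textbf{state} of $u$.
\end{defn}

The set $\UU$ is bounded, closed and convex. We fix an open ball $\OO\subset H$ centered at $0$ that
contains $\UU$. Proposition~\ref{WP} applies with a single $K$ to all $u\in\OO$, and we put
\[
\Omega:=\{z\in\RR^6\mid |z|\le R\},\qquad
\langle\varphi,g\rangle:=\int_\Omega\varphi\,g\dd z .
\]
The letter $C$ denotes constants that depend only on $\mathring f$, $f_d$, $\beta$, the fields $m_i$,
and upper bounds for $T$ and for the radius of $\OO$. (An upper bound for $T$ suffices because
controls can be extended by zero.)

We abbreviate the force and the transport operator by
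\[
F(\varphi,h):=E_\varphi+v\times B(h),\qquad
D_u:=\partial_t+v\cdot\delx+F(f_u,u)\cdot\delv ,
\]
so that the state equation is $D_uf_u=0$. The force is linear in the pair $(\varphi,h)$, and
$\operatorname{div}_vF=0$. As $\kappa$ is locally integrable, for $\varphi(t)$ supported in $\Omega$
we have
\begin{equation}\label{FB}
\|E_\varphi(t)\|_\infty\le C\|\varphi(t)\|_\infty,\qquad
\|F(\varphi,h)(t)\|_{L^\infty(\Omega)}\le C\big(\|\varphi(t)\|_\infty+|h(t)|\big).
\end{equation}

Since $\delx E_{f}=E_{\delx f}$, the fields $E_{f_u}$, $u\in\OO$, are bounded in $C([0,T];C^1_b)$.
The characteristic system $\dot x=v$, $\dot v=F(f_u,u)$ therefore has a right-hand side that is $C^1$
in $z$ and is bounded, together with its $z$-derivative, by $C(1+|u(t)|)(1+|z|)$. Let
$Z_u(s,t,z)=(X_u,V_u)(s,t,z)$ be its Carath\'eodory flow, with $Z_u(t,t,z)=z$. By the standard theory
of ordinary differential equations, $Z_u$ and $\partial_zZ_u$ are continuous and bounded by $C$ on
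$[0,T]^2\times\Omega$. Moreover, $Z_u$ is absolutely continuous in $s$ and in $t$, and
$D_uZ_u(s,\cdot,\cdot)=0$.

\begin{prop}\label{LIP}
Let $u,\ub\in\OO$, and put $\fb:=f_\ub$, $h:=u-\ub$ and $\varphi:=f_u-\fb$. Then
\begin{equation}\label{DIFF}
D_u=D_\ub+F(\varphi,h)\cdot\delv,\qquad D_u\varphi=-F(\varphi,h)\cdot\delv\fb,
\end{equation}
and $\|\varphi(t)\|_\infty\le C\|h\|_1$ for all $t\in[0,T]$.
\end{prop}

\begin{proof}
The first identity is the linearity of $F$. The second follows from it because
$D_uf_u=D_\ub\fb=0$. We integrate the second identity along $Z_u$. Its right-hand side vanishes
outside $\Omega$, and $\varphi(0)=0$, so \eqref{FB} gives
\[
\|\varphi(t)\|_\infty\le C\int_0^t\big(\|\varphi(s)\|_\infty+|h(s)|\big)\dd s .
\]
Gronwall's lemma completes the proof.
\end{proof}

We next construct the functions against which $\varphi$ will be tested. For $f\in C^1$ supported in
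the interior of $\Omega$ and $g\in C^1(\Omega)$, let
\[
\Phi_{f,g}(x):=-\int\kappa(x-y)\cdot j(y)\dd y,\qquad j(x):=\int g\,\delv f\dd v .
\]
Because $\kappa$ is odd, Fubini's theorem gives
\begin{equation}\label{ADJ}
\langle\varphi,\Phi_{f,g}\rangle=\langle E_\varphi\cdot\delv f,g\rangle
\qquad\text{for all }\varphi\in L^\infty(\Omega).
\end{equation}

\begin{prop}\label{DUAL}
Let $\ub\in\OO$, $\fb:=f_\ub$, $\tau\in[0,T]$ and $\zeta\in C^1_b(\RR^6)$. There is exactly one
$g\in C([0,\tau];C^1(\Omega))$ with
\begin{equation}\label{VOLT}
g(t,z)=\zeta\big(Z_\ub(\tau,t,z)\big)-\int_t^\tau\Phi_{\fb,g}\big(s,X_\ub(s,t,z)\big)\dd s .
\end{equation}
It is absolutely continuous in $t$ and satisfies
\[
D_\ub g=\Phi_{\fb,g},\qquad g(\tau)=\zeta,\qquad \|g(t)\|_{C^1(\Omega)}\le C\|\zeta\|_{C^1_b}.
\]
We call $g$ the \textbf{dual solution} at $\ub$ with data $(\tau,\zeta)$.
\end{prop}

\begin{proof}
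For smooth $f$, an integration by parts in $v$ yields
\[
\partial_{x_l}j=\int\big(\partial_{x_l}g\,\delv f-\partial_{x_l}f\,\delv g\big)\dd v,\qquad l=1,2,3.
\]
By approximation this remains true for $f\in C^1$. Hence $j\in C^1_c(\RR^3)$ and
\[
\|\Phi_{f,g}\|_{C^1_b(\RR^3)}\le C\|f\|_{C^1_b}\|g\|_{C^1(\Omega)}.
\]
The integral in \eqref{VOLT} thus defines a linear operator $A$ on $C([0,\tau];C^1(\Omega))$ with
\[
\|(Ag)(t)\|_{C^1(\Omega)}\le C\int_t^\tau\|g(s)\|_{C^1(\Omega)}\dd s .
\]
So $\|A^n\|\le(CT)^n/n!$, and the Neumann series gives existence, uniqueness and the bound. The
differential equation follows from \eqref{VOLT} by the chain rule, since
$D_\ub Z_\ub(s,\cdot,\cdot)=0$.
\end{proof}

To a dual solution $g$ on $[0,\tau]$ we attach a continuous function $P_g:[0,\tau]\to\RR^N$ and a
quadratic form $\Rem_g$:
\[
P_{g,i}:=\big\langle(v\times m_i)\cdot\delv\fb,\,g\big\rangle,\qquad
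\Rem_g(\varphi,h):=\int_0^\tau\big\langle\varphi,\,F(\varphi,h)\cdot\delv g\big\rangle\dd t .
\]
We have $\Phi_{\fb,\fb}=0$ because $\int\fb\,\delv\fb\dd v=0$. Also, $\fb$ is constant along $Z_\ub$,
and $\operatorname{div}_v(v\times m_i)=0$. Therefore
\begin{equation}\label{SELF}
\fb\text{ is the dual solution with data }(\tau,\fb(\tau)),\qquad\text{and}\qquad P_\fb=0 .
\end{equation}

All results of Section~\ref{SEC4} come from the following identity.

\begin{prop}\label{KEY}
Let $u,\ub,h,\varphi$ be as in Proposition~\ref{LIP}, and let $g$ be the dual solution at $\ub$ with
data $(\tau,\zeta)$. Then
\begin{equation}\label{ID}
\langle\varphi(\tau),\zeta\rangle=-\int_0^\tau P_g\cdot h\dd t+\Rem_g(\varphi,h),
\qquad |\Rem_g(\varphi,h)|\le C\|\zeta\|_{C^1_b}\|h\|_1^2 .
\end{equation}
\end{prop}

\begin{proof}
The product $\varphi g$ is supported in the interior of $\Omega$, and the vector field
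$(v,F(f_u,u))$ is divergence free. Using both identities in \eqref{DIFF}, we find for almost every $t$
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\langle\varphi,g\rangle
&=\langle D_u\varphi,g\rangle+\langle\varphi,D_ug\rangle\\
&=-\langle E_\varphi\cdot\delv\fb,g\rangle-P_g\cdot h+\langle\varphi,\Phi_{\fb,g}\rangle
+\langle\varphi,F(\varphi,h)\cdot\delv g\rangle .
\end{align*}
The first and third terms cancel by \eqref{ADJ}. Integrating over $[0,\tau]$ gives the identity. The
estimate follows from \eqref{FB} and the bounds in Propositions~\ref{LIP} and~\ref{DUAL}.
\end{proof}

\section{The optimal control problem}\label{SEC4}

Let $\lambda_1,\dots,\lambda_N\ge0$, $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and
$\lambda:=\min_i\lambda_i$. The problem is to minimize the functional \eqref{J} over $\UU$. By
conservation of the $L^2$-norm,
\begin{equation}\label{JLIN}
J(u)=\tfrac12\|\mathring f\|_{L^2}^2+\tfrac12\|f_d\|_{L^2}^2-\langle f_u(T),f_d\rangle
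+\tfrac12(\Lambda u,u).
\end{equation}

\subsection{Existence of a global minimizer}\label{SEC:EX}

\begin{thm}\label{EX}
The functional $J$ attains its minimum on $\UU$. Every minimizer $\ub$ satisfies
\[
\sqrt{\lambda_i}\,\|\ub_i\|_{L^2}\le\|\mathring f\|_{L^2}+\|f_d\|_{L^2},\qquad i=1,\dots,N.
\]
\end{thm}

\begin{proof}
Take a minimizing sequence with $u_k\wto\ub\in\UU$, and put $\fb:=f_\ub$ and
$\varphi_k:=f_{u_k}-\fb$. By Proposition~\ref{WP} and the Arzel\`a--Ascoli theorem, we may assume that
$\varphi_k\to\varphi$ uniformly on $[0,T]\times\Omega$. Conservation of the norm, \eqref{SELF} and
\eqref{ID} give, for every $\tau$,
\[
\|\varphi_k(\tau)\|_{L^2}^2=-2\langle\varphi_k(\tau),\fb(\tau)\rangle
=-2\int_0^\tau\big\langle\varphi_k,F(\varphi_k,u_k-\ub)\cdot\delv\fb\big\rangle\dd t .
\]
We pass to the limit and apply Young's convolution inequality:
\[
\|\varphi(\tau)\|_{L^2}^2=-2\int_0^\tau\langle\varphi,E_\varphi\cdot\delv\fb\rangle\dd t
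\le C\int_0^\tau\|\varphi(t)\|_{L^2}^2\dd t .
\]
Hence $\varphi=0$. As $u\mapsto(\Lambda u,u)$ is weakly lower semicontinuous, $\ub$ is a minimizer.
The bound follows from $\lambda_i\|\ub_i\|_{L^2}^2\le2J(\ub)\le2J(0)$.
\end{proof}

\subsection{Necessary conditions of first order}\label{SEC:NC}

\begin{defn}
The \textbf{costate} $g_\ub$ of $\ub\in\OO$ is the dual solution at $\ub$ with data
$(T,f_\ub(T)-f_d)$. We put $p(\ub):=P_{g_\ub}$ and $d(\ub):=\Lambda\ub-p(\ub)$.
\end{defn}

In \cite{KW} the costate equation is posed on all of $\RR^6$, with $\Phi$ multiplied by a cut-off
function. That function equals one along all characteristics that meet the ball containing the
supports of the states. On this ball the costate of \cite{KW} therefore solves \eqref{VOLT}, and by
uniqueness it agrees with ours. Its values elsewhere are then determined along characteristics and
play no role. In particular, $p(\ub)$ is the same function as in \cite{KW}.

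\begin{prop}\label{INCR}
Let $\ub,\ub+h\in\OO$ and $q:=g_\ub-f_\ub$. Then
\begin{equation}\label{INC}
J(\ub+h)-J(\ub)=(d(\ub),h)+\tfrac12(\Lambda h,h)+\Rem_q(f_{\ub+h}-f_\ub,\,h),
\end{equation}
and the modulus of the last term is at most $C_*\|h\|_1^2$, where $C_*>0$ has the same dependences
as $C$. In particular, $J$ is Fr\'echet differentiable on $\OO$ with $J'(\ub)[h]=(d(\ub),h)$.
\end{prop}

\begin{proof}
By linearity and \eqref{SELF}, $q$ is the dual solution with data $(T,-f_d)$, and $P_q=p(\ub)$.
Now combine \eqref{JLIN} and \eqref{ID}.
\end{proof}

\begin{thm}\label{NC}
Suppose that $\lambda>0$. Let $\ub\in\UU$ and $d:=d(\ub)$. The following are equivalent, and they hold
if $\ub$ is a local minimizer of $J$ on $\UU$.
\begin{itemize}
\item[\textnormal{(a)}] The \textbf{variational inequality}: $(d,u-\ub)\ge0$ for all $u\in\UU$.
\item[\textnormal{(b)}] For each $i$, $\ub_i=a_i$ a.e.\ on $\{d_i>0\}$ and $\ub_i=b_i$ a.e.\ on
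$\{d_i<0\}$.
\item[\textnormal{(c)}] The \textbf{projection formula}:
$\ub_i=\min\{\max\{p_i(\ub)/\lambda_i,\,a_i\},\,b_i\}$ a.e.\ for each $i$.
\item[\textnormal{(d)}] The \textbf{Karush--Kuhn--Tucker conditions}: $d=\mu^a-\mu^b$, where
$\mu^a,\mu^b\in H$ have nonnegative components and $\mu^a_i(\ub_i-a_i)=\mu^b_i(\ub_i-b_i)=0$ a.e.
\end{itemize}
\end{thm}

\begin{proof}
A local minimizer satisfies (a) by Proposition~\ref{INCR} and the convexity of $\UU$. In (a), choose
$u_i=a_i$ on $\{d_i>0\}$, $u_i=b_i$ on $\{d_i<0\}$ and $u_i=\ub_i$ elsewhere. All products
$d_i(u_i-\ub_i)$ are then nonpositive, so they vanish, which is (b). Conversely, (b) makes these
products nonnegative for every $u\in\UU$. Conditions (c) and (d) are pointwise restatements of (b);
for (d), take the positive and negative parts of $d_i$ as multipliers.
\end{proof}

We call a control with these properties \textbf{stationary}. Since $\UU$ is a product set, (a) is
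condition (NC1) of \cite{KW}. The state equation, the costate equation and (c) together form the
\textbf{optimality system}.

\subsection{Uniqueness for small final times}\label{SEC:UN}

\begin{thm}\label{UN}
Suppose that $\lambda>0$ and $T/\lambda<1/(2C_*)$. Then there is exactly one stationary control
$\ub$, and hence exactly one solution $(f_\ub,g_\ub,\ub)$ of the optimality system. This control is
the unique global minimizer, and
\[
J(u)\ge J(\ub)+\Big(\frac\lambda2-C_*T\Big)\|u-\ub\|^2\qquad\text{for all }u\in\UU .
\]
\end{thm}

\begin{proof}
A stationary control exists by Theorems~\ref{EX} and~\ref{NC}. The inequality holds for every
stationary $\ub$, by \eqref{INC}, the variational inequality and $\|h\|_1^2\le T\|h\|^2$. So every
stationary control is a strict global minimizer, and there can be only one.
\end{proof}

\subsection{A sufficient condition of second order}\label{SEC:SSC}

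We fix $\ub\in\OO$ and write $\fb:=f_\ub$, $q:=g_\ub-\fb$ and $d:=d(\ub)$. The remaining task is to
pass to the limit in the remainder of \eqref{INC}.

\begin{prop}\label{LIM}
There is a linear map that assigns to each $h\in H$ functions $\phi[h](t)\in L^\infty(\Omega)$,
$t\in[0,T]$, with $\|\phi[h](t)\|_\infty\le C\|h\|$ and the following property. If $h_k\wto h$ in $H$,
$0<s_k\to0$ and $\phi_k:=(f_{\ub+s_kh_k}-\fb)/s_k$, then
\begin{equation}\label{RLIM}
\lim_{k\to\infty}\Rem_q(\phi_k,h_k)=\Rem_q(\phi[h],h)=\lim_{k\to\infty}\Rem_q(\phi[h_k],h_k).
\end{equation}
\end{prop}

\begin{proof}
\textit{Step 1: The difference quotients converge.} For large $k$ we have $\ub+s_kh_k\in\OO$, and
$\|\phi_k(t)\|_\infty\le C\|h_k\|$ by Proposition~\ref{LIP}. Let $g$ be the dual solution with
arbitrary data $(\tau,\zeta)$. Dividing \eqref{ID} by $s_k$ gives
\[
\langle\phi_k(\tau),\zeta\rangle=-\int_0^\tau P_g\cdot h_k\dd t+O(s_k)
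\;\longrightarrow\;-\int_0^\tau P_g\cdot h\dd t .
\]
The restrictions of the functions $\zeta$ are dense in $L^1(\Omega)$. So for every $\tau$ the sequence
$\phi_k(\tau)$ converges weakly-$*$ in $L^\infty(\Omega)$. Its limit $\phi[h](\tau)$ is characterized
by
\[
\langle\phi[h](\tau),\zeta\rangle=-\int_0^\tau P_g\cdot h\dd t\qquad\text{for all }\zeta\in C^1_b(\RR^6).
\]
Thus the limit depends only on $h$, and it does so linearly. The choice $h_k=h$ gives the bound. The
bound and the characterization show that also $\phi[h_k](\tau)\to\phi[h](\tau)$ weakly-$*$.

\smallskip
\textit{Step 2: The remainder converges.} Put $\phi:=\phi[h]$ and write
\[
\Rem_q(\phi_k,h_k)=\int_0^T\langle\phi_k,E_{\phi_k}\cdot\delv q\rangle\dd t
+\sum_{i=1}^N\int_0^T\langle\phi_k,(v\times m_i)\cdot\delv q\rangle\,h_{k,i}\dd t .
\]
For each $x$ the kernel $(y,w)\mapsto\kappa(x-y)$ is integrable over $\Omega$. For fixed $t$, Step~1
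therefore gives $E_{\phi_k}(t)\to E_\phi(t)$ pointwise and boundedly, and hence in $L^1(\Omega)$. It
follows that each bracket above converges, for every $t$, to the same bracket with $\phi$ in place of
$\phi_k$. The brackets are uniformly bounded, so their limits are measurable and the convergence is
strong in $L^2([0,T])$. As $h_k\wto h$, the first equality in \eqref{RLIM} follows. We used only the
uniform bound and the weak-$*$ convergence of $\phi_k(t)$, so the same argument applies to
$\phi[h_k]$.
\end{proof}

This identifies the second derivative of $J$. The last step of the next proof, from a second-order
expansion to differentiability of the gradient, is a standard device; compare \cite{BN}.

\begin{prop}\label{HESS}
The functional $J$ is twice Fr\'echet differentiable at $\ub$, and
\begin{equation}\label{Q}
J''(\ub)[h,h]=(\Lambda h,h)+2\,\Rem_q(\phi[h],h),\qquad h\in H.
\end{equation}
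\end{prop}

\begin{proof}
The right-hand side of \eqref{Q} is a bounded quadratic form $Q(h)$. Let
\[
r(h):=J(\ub+h)-J(\ub)-(d,h)-\tfrac12Q(h).
\]
In the situation of Proposition~\ref{LIM}, formula \eqref{INC} gives
\[
s_k^{-2}\,r(s_kh_k)=\Rem_q(\phi_k,h_k)-\Rem_q(\phi[h_k],h_k)\to0 .
\]
Every sequence of unit vectors has a weakly convergent subsequence, so $r(h)=o(\|h\|^2)$.
Proposition~\ref{INCR}, applied at the point $\ub+h$, shows that
\[
|r(h+\eta)-r(h)-r'(h)[\eta]|\le C\|\eta\|^2
\]
for all small $h,\eta\in H$. Fix $\eps>0$ and take the supremum over $\|\eta\|=\eps\|h\|$. This gives
$\limsup_{h\to0}\|r'(h)\|/\|h\|\le C\eps$. Hence $r'(h)=o(\|h\|)$, which is the assertion.
\end{proof}

\begin{defn}
For $\ub\in\UU$, the \textbf{critical cone} $\CC$ consists of those $h\in H$ for which, for each $i$
and almost everywhere,
\[
h_i\ge0\ \text{ on }\{\ub_i=a_i\},\qquad h_i\le0\ \text{ on }\{\ub_i=b_i\},\qquad
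h_i=0\ \text{ on }\{d_i\ne0\}.
\]
\end{defn}

We can now prove the main theorem.

\begin{thm}[Knopf and Weber {\cite[Thm.~4.12]{KW}}]\label{MAIN}
Suppose that $\lambda_i>0$ for all $i$. Let $\ub\in\UU$ satisfy the variational inequality, and assume
that
\[
J''(\ub)[h,h]>0\qquad\text{for all }h\in\CC\setminus\{0\}.
\]
Then there are $\eps,\delta>0$ such that
\[
J(u)\ge J(\ub)+\frac\eps2\|u-\ub\|^2\qquad\text{for all }u\in\UU\text{ with }\|u-\ub\|<\delta .
\]
In particular, $\ub$ is a strict local minimizer of $J$ on $\UU$.
\end{thm}

\begin{proof}
If not, there are controls $\ub+s_kh_k\in\UU$ with $\|h_k\|=1$, $0<s_k\to0$ and
$J(\ub+s_kh_k)-J(\ub)<s_k^2/k$. We may assume that $h_k\wto h$. With $\phi_k$ as in
Proposition~\ref{LIM}, dividing \eqref{INC} by $s_k^2$ gives
\begin{equation}\label{CONTRA}
\frac{(d,h_k)}{s_k}+\frac12(\Lambda h_k,h_k)+\Rem_q(\phi_k,h_k)<\frac1k .
\end{equation}
The first two terms are nonnegative and the third converges to $\Rem_q(\phi[h],h)$. So the first term
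is bounded, and $(d,h)=0$.

Each $h_k$ satisfies the two sign conditions in the definition of $\CC$. These define a closed convex
set, so $h$ satisfies them too. Theorem~\ref{NC}(b) then gives $d_ih_i\ge0$ almost everywhere. Since
$(d,h)=0$, all these products vanish, and $h\in\CC$.

We drop the first term in \eqref{CONTRA} and let $k\to\infty$. If $h\ne0$, weak lower semicontinuity
and \eqref{Q} give $J''(\ub)[h,h]\le0$, contrary to the hypothesis. If $h=0$, the third term tends to
zero while the second is at least $\lambda/2>0$, which is again a contradiction.
\end{proof}

\begin{com}
The following remarks compare our statement with that of \cite{KW}. Neither is used above.

\smallskip\noindent
(a) In \cite{KW} the number $J''(\ub)[h,h]$ is also written in terms of the derivatives $f'$ and $g'$
of $s\mapsto f_{\ub+sh}$ and $s\mapsto g_{\ub+sh}$ at $s=0$ in $C([0,T];L^2)$. Whenever these
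derivatives exist, that expression agrees with \eqref{Q}. Indeed, for $u=\ub+sh$, integration by parts
gives
\[
p_i(u)-p_i(\ub)=\langle(v\times m_i)\cdot\delv\fb,\,g_u-g_\ub\rangle
-\langle(v\times m_i)\cdot\delv g_u,\,f_u-\fb\rangle .
\]
The functions $\delv g_u(t)$ are uniformly bounded by Proposition~\ref{DUAL}, and
$g_u(t)\to g_\ub(t)$ in $L^2(\Omega)$. Hence $\delv g_u(t)\wto\delv g_\ub(t)$ in $L^2(\Omega)$. Letting
$s\to0$ in $(d(u)-d(\ub),h)/s$, we obtain by dominated convergence
\[
J''(\ub)[h,h]=(\Lambda h,h)-\sum_{i=1}^N\int_0^T\!\!\int_\Omega
(v\times m_i)\cdot\big(\delv\fb\,g'-\delv g_\ub\,f'\big)\,h_i\dd z\dd t ,
\]
which is the expression in \cite[Thm.~4.12]{KW}.

\smallskip\noindent
(b) The assumption $\lambda_i>0$ is not repeated in the statement of \cite[Thm.~4.12]{KW}. It is made
where (NC1) is introduced, and the last step of the proof there uses it. It cannot be omitted, as the
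following example with $N=1$ and $\lambda_1=0$ shows.

Choose $\mathring f$ and a divergence-free $m_1$ with $(v\times m_1)\cdot\delv\mathring f\not\equiv0$.
For small $T$, the state $f_0$ of the zero control satisfies
$w:=(v\times m_1)\cdot\delv f_0(T)\not\equiv0$. The convolution of two nonzero compactly supported
functions is nonzero, so some translate $f_d$ of $\mathring f$ has
$p(0)(T)=-\langle w,f_d\rangle\ne0$. After changing the sign of $m_1$ if necessary, $d(0)=-p(0)$ is
positive on an interval $I$. Let $a=0$, and let $b\in L^2$ be positive and essentially unbounded on
$I$ and zero elsewhere. Then $\ub=0$ satisfies the variational inequality and $\CC=\{0\}$, so the
second-order hypothesis holds. The nonzero admissible controls $u_n:=b\,\mathbf 1_{\{b>n\}}$ tend to
$0$ in $H$, and \eqref{INC} gives
\[
J(u_n)-J(0)\le C\|u_n\|_1\le\frac Cn\|u_n\|^2 .
\]
Thus quadratic growth fails.
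\end{com}

\end{document}
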